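# A short proof of Terán's uniform law of large numbers for random sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Terán's uniform law of large numbers in the Hausdorff metric. It concerns pairwise independent, identically distributed random multifunctions with compact values in $\mathbf R^d$, an integrable bound, and essentially separable ranges in the uniform metric. A nearest-point estimate reduces the result to the strong law for real random variables. Neither convex combination spaces, nor a strong law in a Banach space, nor the Shapley–Folkman theorem is needed. The multifunctions may be arbitrary bounded ones on an arbitrary set, rather than upper semicontinuous ones on a compact space.

*Keywords:* Hausdorff metric. Random multifunction. Support function. Uniform strong law of large numbers.

## 1 Introduction

Shapiro and Xu [7] studied sample averages of random upper semicontinuous multifunctions on a compact metric space, with a view to the consistency of stationary points in stochastic optimization. Their uniform law compares the average at one point with the expectations at nearby points, and conversely. Terán [10, Theorem 4] showed that, for integrably bounded multifunctions with essentially separable range, the two can be compared at the same point, uniformly and in the Hausdorff metric. Tian and Royset [12] have since shown that this conclusion can fail without separability, even for subdifferentials of convex functions.

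The proof in [10] verifies that upper semicontinuous multifunctions form a complete convex combination space, and then invokes the abstract law of large numbers of Terán and Molchanov [11].

A shorter route can be assembled from known theorems, following Artstein and Vitale [1]. One embeds the convexified multifunctions in a Banach space by means of support functions, applies the strong law there, and identifies the Bochner integral. The convex hulls are then removed by the Shapley–Folkman–Starr theorem [8], together with a bound on the largest summand. For a recent use of the Banach space law under a separability assumption, see [13].

Our aim is a proof that needs none of those theorems. It rests on one observation: a nearest point of a Minkowski average cannot be improved by changing a single summand. This bounds the Hausdorff distance from the average to a convex set directly in terms of support functions, with no convexity assumption on the summands (Lemma 1). We apply the bound after rounding the sample to finitely many values. The result is a single inequality, (4) below, whose right-hand side involves only finitely many averages of real random variables.

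Rounding is the usual device for proving the strong law in a Banach space (see [5, Chapter 7]), and approximation by simple functions also underlies [11]. The antecedents of Lemma 1 are given after its proof.

## 2 Preliminaries

Let $\mathcal K$ be the family of non-empty compact subsets of the Euclidean space $\mathbf R^d$, and let $B$ be the closed unit ball. For $A,C\in\mathcal K$ and $v\in\mathbf R^d$, put
$$d_H(A,C)=\min\{\varepsilon\ge 0\mid A\subset C+\varepsilon B,\ C\subset A+\varepsilon B\},$$
$$\|A\|=\max_{a\in A}|a|,\qquad h(A,v)=\max_{a\in A}\langle v,a\rangle .$$
The *support function* $h$ is additive and positively homogeneous in $A$. The definition of $d_H$ gives at once
$$|h(A,v)-h(C,v)|\le d_H(A,C)\,|v|,\qquad d_H\Big(\frac1n\sum_{i=1}^n A_i,\frac1n\sum_{i=1}^n C_i\Big)\le\frac1n\sum_{i=1}^n d_H(A_i,C_i).\tag{1}$$

Let $Y$ be a Borel random element of $\mathcal K$ with $E\|Y\|<\infty$. The Aumann expectation $E\operatorname{co}Y$ of its convex hull is the non-empty compact convex set determined by
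$$h(E\operatorname{co}Y,v)=E\,h(Y,v),\qquad v\in\mathbf R^d.\tag{2}$$
This standard description (see [1] or [6, Section 2.1]) is all we need to know about it.

We write p.i.i.d. for 'pairwise independent and identically distributed'. The only law of large numbers we use is Etemadi's [4]: *the averages of integrable p.i.i.d. real random variables converge almost surely to their common mean.*

## 3 Averages of compact sets

**Lemma 1.** *Let $T=n^{-1}\sum_{i=1}^nA_i$, where $A_i\in\mathcal K$ and $\|A_i\|\le M$. Let $C\in\mathcal K$ be convex, and assume that $|h(T,v)-h(C,v)|\le\delta|v|$ for all $v\in\mathbf R^d$. Then*
$$d_H(T,C)\le\delta+M\sqrt{2/n}.$$

*Proof.* Given $c\in C$, let $t=n^{-1}\sum_i a_i$, with $a_i\in A_i$, be a point of $T$ nearest to $c$, and set $v=c-t$. Choose $b_i\in A_i$ with $\langle v,b_i\rangle=h(A_i,v)$, and put $w_i=(b_i-a_i)/n$. Each $t+w_i$ belongs to $T$, so $|v|^2\le|v-w_i|^2$. That is,
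$$\langle v,w_i\rangle\le|w_i|^2/2\le 2M^2/n^2.$$
Summing over $i$ gives $h(T,v)-\langle v,t\rangle\le 2M^2/n$. Therefore
$$|v|^2=\langle v,c\rangle-\langle v,t\rangle\le h(C,v)-h(T,v)+2M^2/n\le\delta|v|+2M^2/n,$$
whence $|v|\le\delta+M\sqrt{2/n}$.

Conversely, given $t\in T$, let $c$ be the point of $C$ nearest to $t$, and set $v=t-c$. Since $C$ is convex, $\langle v,c'-c\rangle\le0$ for all $c'\in C$, that is, $h(C,v)=\langle v,c\rangle$. Thus $|v|^2\le h(T,v)-h(C,v)\le\delta|v|$, and $|v|\le\delta$. $\square$

The second half of the proof is the familiar argument for convex sets. For $C=\operatorname{co}T$ and $\delta=0$, the lemma is a dimension-free bound of Shapley–Folkman–Starr type. Such bounds are classical: see Cassels [3] for a probabilistic proof and Starr [9] for a sequential one. Taking a nearest configuration and exchanging one of its points also recalls Bárány's proof of the colourful Carathéodory theorem [2]. What matters here is that one comparison handles both the non-convexity of $T$ and the error $\delta$.

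## 4 The space of bounded multifunctions

Let $\mathcal X$ be a non-empty set. We denote by $\mathcal B$ the space of all $u:\mathcal X\to\mathcal K$ with $\sup_x\|u(x)\|<\infty$, under the metric
$$H(u,w)=\sup_{x\in\mathcal X}d_H(u(x),w(x)).$$
The multifunction constantly equal to $\{0\}$ is written $0$.

If $\mathcal X$ is a compact metric space, every upper semicontinuous $u:\mathcal X\to\mathcal K$ belongs to $\mathcal B$. Indeed, each $x$ has a neighbourhood on which $u(\cdot)\subset u(x)+B$, and finitely many of these cover $\mathcal X$. Hence $\mathcal B$ contains the space considered in [10].

A *random multifunction* is a mapping $X:\Omega\to\mathcal B$ whose value $X(x)$ at each $x\in\mathcal X$ is a Borel random element of $\mathcal K$. In other words, $X$ is measurable for the cylindrical $\sigma$-algebra, and independence and equality in distribution refer to that $\sigma$-algebra. The range of $X$ is *essentially separable* if $X$ maps the complement of some null set into an $H$-separable set.

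The next lemma is the usual Pettis-type measurability argument. It can be skipped if the multifunctions are taken to be p.i.i.d. Borel random elements of $(\mathcal B,H)$.

**Lemma 2.** *If $\mathcal V\subset\mathcal B$ is separable and $w\in\mathcal V$, then $H(\cdot,w)$ is cylindrically measurable on $\mathcal V$.*

*Proof.* Take a dense sequence $\{u_j\}_j$ in $\mathcal V$. Choose a countable $D\subset\mathcal X$ such that $H(u,u')=\sup_{x\in D}d_H(u(x),u'(x))$ whenever $u,u'$ are terms of that sequence. Both sides are $H$-continuous in $(u,u')$, so they agree on $\mathcal V\times\mathcal V$. Thus $H(\cdot,w)$ is a countable supremum of measurable functions. $\square$

## 5 The law of large numbers

Set
$$S_n(x)=n^{-1}\sum_{i=1}^nX_i(x),\qquad \mathcal E(x)=E\operatorname{co}X(x).$$

**Theorem 3.** *Let $X,X_1,X_2,\dots$ be random multifunctions with essentially separable ranges, the $X_n$ being p.i.i.d. as $X$. Assume that $\|X(x)\|\le\kappa$ for all $x\in\mathcal X$, where $\kappa$ is an integrable random variable. Then*
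$$\sup_{x\in\mathcal X}d_H(S_n(x),\mathcal E(x))\to0\quad\text{almost surely.}$$

*Proof.* After redefining them as $0$ on a null set, $X$ and all the $X_n$ take values in one separable set $\mathcal V\ni0$. Let $u_1=0,u_2,u_3,\dots$ be dense in $\mathcal V$, and fix $m$. For $u\in\mathcal V$, put
$$r_m(u)=\min_{j\le m}H(u,u_j),$$
and let $J(u)$ be the first index attaining the minimum. Both functions are measurable by Lemma 2, and $r_m(X)\le H(X,0)\le\kappa$. Write
$$M=\max_{j\le m}H(u_j,0),\qquad p_j=P(J(X)=j),\qquad p_{nj}=n^{-1}\#\{i\le n\mid J(X_i)=j\},$$
and consider the rounded average $T_n(x)=n^{-1}\sum_{i=1}^n u_{J(X_i)}(x)$.

For $|v|\le1$ we have $h(T_n(x),v)=\sum_jp_{nj}h(u_j(x),v)$. By (1) and (2), $h(\mathcal E(x),v)$ is within $Er_m(X)$ of
$$E\,h(u_{J(X)}(x),v)=\sum_jp_jh(u_j(x),v).$$
Hence
$$|h(T_n(x),v)-h(\mathcal E(x),v)|\le Er_m(X)+M\sum_{j=1}^m|p_{nj}-p_j|.\tag{3}$$
Now bound $d_H(S_n(x),T_n(x))$ by (1), and $d_H(T_n(x),\mathcal E(x))$ by (3) and Lemma 1. Neither bound depends on $x$, so
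$$\sup_{x\in\mathcal X}d_H(S_n(x),\mathcal E(x))\le\frac1n\sum_{i=1}^nr_m(X_i)+Er_m(X)+M\sum_{j=1}^m|p_{nj}-p_j|+M\sqrt{2/n}.\tag{4}$$

By Etemadi's theorem, applied to $r_m(X_i)$ and to the indicators of $\{J(X_i)=j\}$, the right-hand side tends almost surely to $2Er_m(X)$. Thus, outside a single null set,
$$\limsup_{n}\ \sup_{x\in\mathcal X}d_H(S_n(x),\mathcal E(x))\le2Er_m(X)\quad\text{for every }m.$$
Finally, $\kappa\ge r_m(X)\downarrow0$ by density, so $Er_m(X)\to0$ by dominated convergence. $\square$

Taking $\mathcal X$ compact metric and the multifunctions upper semicontinuous gives [10, Theorem 4]. Its application to Clarke generalized gradients, [10, Theorem 5], relies only on the statement and so follows as before. That semicontinuity is not essential was already noted in [10, Remark 1], where it is replaced by compactness of $\bigcup_xu(x)$. The proof above uses only boundedness.

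*Remark 1.* The statement in [10] mentions separability only for $X$, and the first line of its proof takes the $X_n$ to share that property. They do if they have the same Borel distribution as $X$. They also do if $X_n=G(\xi_n)$, where $G$ has essentially separable range under the common law of the $\xi_n$.

We have made the property explicit because equality of cylindrical distributions does not imply it, and the theorem would be false without it. Let $\Omega=\mathcal X=[0,1]$, with Lebesgue measure on $\Omega$, and let $X=0$. For every $n$, put $X_n(x,\omega)=[0,1]$ if $x=\omega$, and $X_n(x,\omega)=\{0\}$ otherwise. These multifunctions are upper semicontinuous. They are also p.i.i.d. as $X$, since $X_n(x)=\{0\}$ almost surely for each $x$. Yet $d_H(S_n(x),\mathcal E(x))=1$ at $x=\omega$.

*Remark 2.* Inequality (4) makes no use of independence. With Birkhoff's theorem in place of Etemadi's, Theorem 3 also holds when $\{X_n\}_n$ is stationary and ergodic with $X_1$ distributed as $X$, the other assumptions being unchanged.
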